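# From Local Interactions to Global Patience in Concurrent Parity Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The patience of a strategy is the inverse of the smallest positive probability it uses. We study the patience of $\varepsilon$-optimal strategies in concurrent parity games whose $n$ states are turn-based choices, fair coins, or local interactions from a fixed finite set. For every such set, the worst-case patience is polynomial in $n/\varepsilon$, exponential in $n$, doubly exponential in $n$ (for $\varepsilon=2^{-n}$), or infinite. Four conditions on the individual interactions determine which case holds, and they are decidable for rational probabilities. In particular, we obtain a necessary and sufficient local condition for positional $\varepsilon$-optimality. In contrast, having $\varepsilon$-optimal strategies of polynomial bit size is not a local property. Two $3\times3$ interactions ensure it separately but not together, although together they ensure positional optimal strategies for both players.

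## 1 Introduction

Games on finite graphs model a controller, Player A, facing a hostile environment, Player B. In a concurrent game the players move simultaneously, and their two actions select a distribution over the next state. With a parity objective, each state has an integer color, and Player A wins if the largest color that recurs forever is even.

In turn-based games, deterministic positional strategies are optimal [11], so an optimal controller is a small table. Concurrency spoils this in two ways. First, even $\varepsilon$-optimal strategies may need infinite memory [12]. Second, positional strategies may need very small probabilities. This is measured by their *patience* [14], the inverse of their least positive probability. Doubly exponential patience can be necessary in reachability games [16] and in safety games [10]. A single probability then takes exponentially many bits in ordinary binary notation.

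Bordais, Bouyer and Le Roux address the first problem by restricting the *game forms*, that is, the tables that describe the interaction at each state [4, 5, 6, 8]. They call a game form positionally optimizable if both players have positional optimal strategies whenever it is the only non-trivial interaction of a parity game. They prove that this property survives when such game forms are assembled into larger games [8]. Their theorem does not bound the size of the strategies. Nor does it identify the game forms that ensure positional $\varepsilon$-optimal strategies. We answer both questions.

**Theorem 1.** *Let $\Gamma$ be a finite set of game forms. The patience that Player A needs to play $\varepsilon$-optimally in the $n$-state parity games built from $\Gamma$, turn-based choices and fair coins is given by Table 1. The upper bounds are achieved by positional strategies, and the lower bounds hold for all strategies.*

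| Game forms in $\Gamma$ | Sufficient patience | Necessary patience |
|---|---|---|
| all satisfy (P) | $(n/\varepsilon)^{O(1)}$ | |
| all satisfy (V), one fails (P), and all satisfy (G) or all satisfy (L) | $(n/\varepsilon)^{O(n)}$ | $2^{\Omega(n)}$, for a fixed $\varepsilon$ |
| all satisfy (V), one fails (G), one fails (L) | $(n/\varepsilon)^{2^{O(n)}}$ | $2^{2^{\Omega(n)}}$, for $\varepsilon=2^{-n}$ |
| one fails (V) | none | infinite, for a fixed $n$ and $\varepsilon$ |

*Table 1: The four cases. Each of them occurs.*

Each condition concerns a single game form whose outcomes are labeled with gains and losses. It says that a certain rounding is harmless, provided that Player A receives a small multiplicative advantage. Condition (P) rounds small probabilities, (G) small gains, (L) small losses, and (V) gains that vanish in the limit.

Two consequences stand out. First, (V) is exactly the local condition for positional $\varepsilon$-optimality, with no assumption on the other player (Theorem 12). Such a characterization was known for Büchi objectives [6, Theorem 22]. Second, the local-to-global principle fails for strategies of polynomial bit size. We exhibit two positionally optimizable game forms that each lie in the second row of the table, while together they lie in the third (Corollary 30).

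Our patience bounds apply to every finite set of game forms, whereas the lower bounds of [10, 16] concern specific games. Floating-point notation can describe tiny probabilities succinctly [15], and values can now be approximated in polynomial time [2], but neither result removes the need to play such probabilities. For limit-sure winning, strategies of bounded memory or precision are studied in [9].

We borrow several ideas. Local environments and virtual colors come from [8]. Relative perturbations of probabilities are studied in [19], and we absorb them by a convex transformation of the values, as in [1, 2]. The induction in Lemma 20 follows the nested fixed points of [13] and uses Everett's strict lower bounds [14]. Our doubly exponential construction generalizes the repeated squaring in the games of [10, 16].

## 2 Preliminaries and Game Forms

We write $\mathcal D(X)$ for the distributions on a finite set $X$, and $\mu\cdot v$ for the expectation of $v$ under $\mu$.

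**Definition 2 (Game form).** A *game form* $\mathcal F$ consists of finite non-empty sets of rows $A$, columns $B$ and outcomes $O$, and a map $\varrho:A\times B\to\mathcal D(O)$. A *GF-strategy* is a distribution $\sigma\in\mathcal D(A)$. Its *patience* is the inverse of its least positive probability. We set $\varrho(\sigma,b)=\sum_a\sigma(a)\varrho(a,b)$ and, for $v:O\to\mathbb R$,
$$\mathrm{val}_{\mathcal F}(v)=\max_\sigma\min_b\ \varrho(\sigma,b)\cdot v .$$
The three *basic* game forms have two outcomes, chosen by Player A, by Player B, or by a fair coin.

We use three standard facts of real algebraic geometry [3, 18, 20].

- **(S1)** Sets defined by first-order formulas over the reals are semialgebraic. A semialgebraic family of non-empty sets has a semialgebraic selection.
- **(S2)** As $t\to0^+$, a semialgebraic function of $t$ is eventually zero, or is equivalent to $\gamma t^a$ with $\gamma\ne0$ and $a$ rational.
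- **(S3)** (Puiseux expansion with parameters.) Let $h$ be continuous, semialgebraic and nowhere zero on $U\times(0,t_0)$, where $U$ is an open box. There are $\beta\in U$, integers $N\ge1$ and $b$, and a function $g$ that is analytic and non-zero near $(\beta,0)$, such that $h(\gamma,t^N)=t^b g(\gamma,t)$ for all $\gamma$ near $\beta$ and all small $t>0$.

## 3 Concurrent games and patience

### 3.1 Games and strategies

From now on, $\Gamma$ is a finite set of game forms that contains the basic ones. Constants in asymptotic notation depend only on $\Gamma$.

**Definition 3 ($\Gamma$-game).** A *$\Gamma$-game* has a finite set $Q$ of states. Some are *stopping* and carry a payoff in $[0,1]$. Every other state $q$ has a color in $\mathbb N$, a game form $\mathcal F_q\in\Gamma$, and a map from the outcomes of $\mathcal F_q$ to $Q$. A play ends when it reaches a stopping state. An infinite play pays 1 if its largest recurring color is even, and 0 otherwise.

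We read functions on $Q$ as functions on the outcomes of $\mathcal F_q$. Stopping states with payoffs 1 and 0 are written $\top$ and $\bot$. A probability with $k$ binary digits can be implemented by $k$ coins, and our lower bounds need no other stopping states.

A strategy of Player A maps each finite sequence of states to a GF-strategy at its last state. It is *positional* if it depends on that state only. Its *value* at $q$ is the infimum of the expected payoff from $q$ over the strategies of Player B. The supremum of these values is $\chi(q)$. A strategy is *$\varepsilon$-optimal* if its value is at least $\chi-\varepsilon$ at every state.

These games are determined [17], and $\chi(q)=\mathrm{val}_{\mathcal F_q}(\chi)$ at non-stopping states. Turning states into stopping states that pay their value leaves $\chi$ unchanged [8, Appendix D].

**Definition 4 (Patience).** The patience of a strategy is the supremum of the patiences of its GF-strategies. For $0<\varepsilon\le1/2$, let $\mathrm{Pat}_\Gamma(n,\varepsilon)\in[1,\infty]$ be the infimum of the $P$ such that Player A has an $\varepsilon$-optimal strategy of patience at most $P$ in every $\Gamma$-game with at most $n$ states.

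Finite-memory strategies have finite patience. The next proposition, which is close in spirit to the finite-choice results of [7], shows that memory does not reduce patience.

**Proposition 5 (Proof in Appendix A).** *Suppose that a strategy of patience at most $P<\infty$ has value $w$. For every $\eta>0$, some positional strategy of patience at most $P$ has value at least $w-\eta$.*

Hence it suffices to prove lower bounds for positional strategies, at the price of halving $\varepsilon$.

### 3.2 Parity domination

Fix a positional strategy of Player A. A *compatible BSCC* is a bottom strongly connected component, other than a stopping state, of the Markov chain obtained from some deterministic positional reply. It is *even* if its largest color is even.

**Definition 6.** A positional strategy $(\sigma_q)_q$ *dominates* $x:Q\to[0,1]$ if $x$ is at most the payoff at stopping states, and $\varrho(\sigma_q,b)\cdot x\ge x(q)$ for all other states $q$ and all columns $b$. It *parity dominates* $x$ if, moreover, every compatible BSCC on which $x$ is positive is even.

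**Theorem 7 ([8, Theorem 13]).** *If a positional strategy dominates $x$, then $x$ is constant on each compatible BSCC. If it parity dominates $x$, then its value is at least $x$.*

Conversely, every positional strategy parity dominates its own value. Indeed, that value satisfies the Bellman equation and is zero on odd compatible BSCCs.

## 4 Local Environments

An environment records, for each outcome, how much value Player A gains or loses. Outcomes that leave the value unchanged carry a color.

**Definition 8 (Environment).** An *environment* for $\mathcal F$ is a pair $E=(v,c)$ with $v:O\to\mathbb R$ and $c:v^{-1}(0)\to\mathbb N$. An outcome is a *gain*, a *loss* or *neutral* according to the sign of $v$. A GF-strategy $\sigma$ *wins* $E$ if, for every column $b$, the distribution $\mu=\varrho(\sigma,b)$ satisfies:

- **(W1)** $\mu\cdot v\ge0$;
- **(W2)** if all outcomes in the support of $\mu$ are neutral, their largest color is even.

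We call $E$ *winnable* if some GF-strategy wins it.

This is a centered version of the criterion in [8, Lemma 21]. Winning is preserved when $v$ is multiplied by a positive constant. It is also preserved when $v$ increases and the neutral outcomes stay the same. We use both facts freely.

We need three operations on environments.

- For $r\ge1$, the *tilt* $r*v$ multiplies the gains by $r$ and divides the losses by $r$. We say that $\sigma$ *$r$-wins* $(v,c)$ if it wins $(r*v,c)$, and we define *$r$-winnable* accordingly. Note that $r*(r'*v)=(rr')*v$.
- Let $T$ be a set of gains. For $\eta>0$, $E[T\leftarrow\eta]$ gives them the value $\eta$. The environment $E[T\leftarrow0]$ makes them neutral, with an even color above all other colors.
- For $\kappa>0$, $E{\downarrow}\kappa$ replaces the value $v(o)$ of each loss by $\min(v(o),-\kappa)$.

**Definition 9 (The four conditions).** We consider the following properties of a game form. They range over all its environments $E=(v,c)$ and all sets $T$ of gains of $E$.

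- **(V)** If $E[T\leftarrow\eta]$ is winnable for all $\eta>0$, then $E[T\leftarrow0]$ is $r$-winnable for all $r>1$.

The other three conditions ask that for each $r>1$ there be $\kappa\in(0,1)$ such that, for every winnable $E$:

- **(G)** if $v\le\kappa$ on $T$ and $|v|\ge1$ on all other non-neutral outcomes, then $E[T\leftarrow0]$ is $r$-winnable;
- **(L)** if all gains are at least 1, then $E{\downarrow}\kappa$ is $r$-winnable;
- **(P)** some GF-strategy of patience at most $1/\kappa$ $r$-wins $E$.

The basic game forms satisfy (P), since they can always be won deterministically when they can be won at all.

**Lemma 10.** *(P) implies (G) and (L). Moreover, (G) implies (V).*

*Proof.* For the last claim, rescale so that the non-neutral outcomes outside $T$ have $|v|\ge1$, and take $\eta$ small.

Assume (P). Let $\sigma$ $\sqrt r$-win $E$, with patience bounded in terms of $r$. Then all positive probabilities in $\varrho(\sigma,b)$ are at least some $p>0$ that is independent of $E$. If the support contains an outcome with $|v|\ge1$, raising the tilt from $\sqrt r$ to $r$ adds at least $p(r^{-1/2}-r^{-1})$ to the expectation. For small $\kappa$, this pays for either rounding.

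For (L), a support that contains a loss also contains a gain, by (W1), so the remaining columns are unaffected. For (G), the remaining supports are neutral in $E[T\leftarrow0]$. Their largest color is even, either because they meet $T$ or by (W2). ∎

Semialgebraicity turns these conditions into polynomial bounds.

**Lemma 11 (Proof in Appendix B).** *There is $C\ge1$ such that the following hold for all $\mathcal F\in\Gamma$, all $s\in(0,1/2]$ and all winnable $E=(v,c)$.*

1. *If $s\le|v|\le1/s$ on non-neutral outcomes, then some GF-strategy of patience at most $s^{-C}$ $(1+s)$-wins $E$.*
2. *If $|v|\le1/s$ and all gains are at least $s$, then $E{\downarrow}s^C$ is $(1+s)$-winnable.*
3. *In each of (G), (L) and (P) that $\mathcal F$ satisfies, $\kappa=s^C$ works for $r=1+s$.*

## 5 The main theorem

As in [8], an *$\mathcal F$-game* has one state with game form $\mathcal F$. Each outcome leads to a stopping state, or back to that state through a colored state with a single successor. We first state the qualitative part of our result.

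**Theorem 12.** *The following are equivalent.*

1. *All game forms in $\Gamma$ satisfy (V).*
2. *Player A has positional $\varepsilon$-optimal strategies, for all $\varepsilon>0$, in all $\Gamma$-games.*
3. *Player A has positional $\varepsilon$-optimal strategies, for all $\varepsilon>0$, in all $\mathcal F$-games with $\mathcal F\in\Gamma$.*

Here is the formal version of Theorem 1.

**Theorem 13.** *Exactly one of the following cases holds.*

1. *All game forms in $\Gamma$ satisfy (P). Then $\mathrm{Pat}_\Gamma(n,\varepsilon)\le(n/\varepsilon)^{O(1)}$.*
2. *All satisfy (V), one fails (P), and either all satisfy (G) or all satisfy (L). Then $\mathrm{Pat}_\Gamma(n,\varepsilon)\le(n/\varepsilon)^{O(n)}$, and $\mathrm{Pat}_\Gamma(n,\varepsilon_0)\ge2^{\Omega(n)}$ for some fixed $\varepsilon_0>0$.*
3. *All satisfy (V), one fails (G), and one fails (L). Then $\mathrm{Pat}_\Gamma(n,\varepsilon)\le(n/\varepsilon)^{2^{O(n)}}$ and $\mathrm{Pat}_\Gamma(n,2^{-n})\ge2^{2^{\Omega(n)}}$.*
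4. *One fails (V). Then $\mathrm{Pat}_\Gamma(n,\varepsilon)=\infty$ for some $n$ and $\varepsilon$.*

*The upper bounds are achieved by positional strategies.*

By Lemma 10, the four cases are exhaustive and mutually exclusive. The results for Player B follow by transposing the game forms.

## 6 The proof

### 6.1 Big picture of the proof

A *certificate* consists of a valuation of the states and an environment at each state. Any choice of GF-strategies that win these environments, up to a small tilt, nearly guarantees the valuation. Under (V), the value vector $\chi$ carries certificates with arbitrarily small tilt.

By Lemma 11, the patience needed is polynomial in the inverse of the smallest gap between two values of the certificate. So we have to remove tiny gaps. Under (L) we can widen them, and under (G) we can close them. Either change affects the whole game, which is why all game forms must satisfy the same one of the two conditions.

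Conversely, a failure of (L) yields a gadget that produces a gain much smaller than its inputs. A failure of (G) yields one that produces a much smaller loss. Each gadget may need inputs of both signs. When both are available, they feed each other and square a small quantity with a constant number of states.

### 6.2 Certificates

**Definition 14 (Sound coloring).** A *virtual coloring* of $D\subseteq Q$ gives a map $c_q:D\to\mathbb N$ for each non-stopping $q\in D$. A non-empty set $S\subseteq D$ is *good for $q$* if $\max c_q(S)$ is even.

A *good loop* is a non-empty set $H\subseteq D$ of non-stopping states, together with sets $S_q\subseteq H$ that are good for $q$, such that the edges from each $q\in H$ to $S_q$ make $H$ strongly connected. The virtual coloring is *sound* if the largest real color of every good loop is even.

Suppose that $D$ is partitioned into ordered blocks $D_1,\dots,D_m$, each with a virtual coloring. Take an odd $k$ above all the virtual colors. The *stacked* coloring extends $c_q$, for $q\in D_i$, by $k+1$ on the earlier blocks and by $k$ on the later blocks.

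**Lemma 15.** *Stacking sound colorings gives a sound coloring.*

*Proof.* Let $D_i$ be the first block that a good loop $H$ meets. For $q\in H\cap D_i$, the set $S_q$ misses the earlier blocks. Since it is good, it also misses the later ones. By strong connectivity $H\subseteq D_i$, where the coloring is sound. ∎

**Lemma 16 (Proof in Appendix C).** *Fix a positional strategy, and let $S(q,b)$ be the set of possible successors of $q$ under column $b$. Let $D$ be a set of non-stopping states in which all compatible BSCCs are even. Then $D$ has a sound coloring in which every set $S(q,b)\subseteq D$, with $q\in D$, is good for $q$.*

A *slice* of a valuation $x$ is a level set of $x$. A state $q$ is *active* if it is non-stopping and $x(q)>0$.

**Definition 17 (Certificate).** An *$r$-certificate* is a valuation $x:Q\to[-1,1]$, with a sound coloring of each positive slice, such that:

- $x$ is at most the payoff at stopping states;
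- at each active state $q$, the environment $E_q=(x-x(q),c_q)$ is $r$-winnable.

**Lemma 18.** *Consider an $r$-certificate $x$ in a game with at most $n$ states. Every positional strategy that $r$-wins $E_q$ at each active state $q$ has value at least $r^{-2n}x$.*

*Proof.* Let $u_1<\dots<u_m$ be the positive values of $x$, and let $u_0=0$. Let $\varphi$ be continuous, zero on the negative reals, and linear with slope $r^{2(j-m)}$ on $[u_{j-1},u_j]$. Then $r^{-2n}x\le\varphi\circ x\le\max(x,0)$.

If $x(q)=u_j>0$, the slopes above $u_j$ are at least $r^{2(j-m)+2}$, and those below are at most $r^{2(j-m)}$. Hence
$$\varphi\circ x-\varphi(x(q))\ \ge\ r^{2(j-m)+1}\,\bigl(r*(x-x(q))\bigr).\tag{1}$$
By (W1), the strategy dominates $\varphi\circ x$. By Theorem 7, a compatible BSCC on which $\varphi\circ x$ is positive lies in one slice of $x$. It is a good loop by (W2), so it is even. Theorem 7 now gives the claim. ∎

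### 6.3 The value vector carries a certificate

In this subsection all game forms satisfy (V).

**Lemma 19.** *Suppose that a game has positional $\eta$-optimal strategies for all $\eta>0$. Then $\chi$ carries an $r$-certificate for every $r>1$.*

*Proof.* Consider a slice of $\chi$ with value $u>0$. We split it into blocks and stack their colorings. The first block consists of its stopping states. Let $W$ be the union of the blocks built so far, and suppose that the remainder $R$ of the slice is non-empty.

For $\eta<u$, take a positional $\eta$-optimal strategy $\sigma^\eta$, with value $w_\eta$. Let $y_\eta$ be the maximum of $w_\eta$ on $R$, and let $D\subseteq R$ be the set where it is attained. Restrict $\eta$ to a sequence tending to 0 along which $D$ and the supports of $\sigma^\eta$ are constant.

Since $w_\eta>0$ on $D$, the compatible BSCCs inside $D$ are even. Lemma 16 gives a sound coloring of $D$, and we take $D$ as the next block. After stacking, a state $q\in D$ sees $W$ with a top even color, and $R\setminus D$ with the odd color just below it.

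It remains to show that $E_q$ is $r$-winnable. Since $w_\eta\le\chi$ and $y_\eta\ge u-\eta$, for small $\eta$ we have
$$w_\eta-y_\eta\ \le\ v_\eta:=\sqrt r*(\chi-u)+\eta\,\mathbb 1_W .$$
As $\sigma^\eta$ dominates $w_\eta$, the GF-strategy $\sigma^\eta_q$ satisfies (W1) for $v_\eta$.

The neutral states of $v_\eta$ are those of $R$. If a column leads only to $R$, domination and the maximality of $y_\eta$ force it to lead only to $D$. Its successor set is then good for $q$, so (W2) holds as well.

Thus $(v_\eta,c_q)$ is winnable for arbitrarily small $\eta$, and hence for all $\eta>0$. Apply (V) with tilt $\sqrt r$ to the outcomes that lead to $W$. It shows that $E_q$ is $r$-winnable. ∎

**Lemma 20.** *Every $\Gamma$-game has positional $\eta$-optimal strategies for all $\eta>0$.*

*Proof.* We use induction on the number of non-stopping states. There is nothing to prove if there are none. Let $q^*$ be a non-stopping state of largest color, and put $u=\chi(q^*)$.

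Let $\mathcal G_y$ be the game in which $q^*$ is stopping with payoff $y$, and let $\chi_y$ be its value vector. Then $\chi_u=\chi$, and $\chi_y$ is 1-Lipschitz in $y$. The induction hypothesis applies to every $\mathcal G_y$.

*Suppose that the color of $q^*$ is even.* By Lemma 19, $\chi$ carries an $r$-certificate in $\mathcal G_u$. Add the virtual coloring $c_{q^*}\equiv0$. The environment at $q^*$ is winnable because $\mathrm{val}_{\mathcal F_{q^*}}(\chi)=u$. Soundness is preserved, since every loop through $q^*$ has an even largest color. So $\chi$ carries an $r$-certificate in the original game. Apply Lemma 18 with $r$ close to 1.

*Suppose that the color of $q^*$ is odd.* Put $g(y)=\mathrm{val}_{\mathcal F_{q^*}}(\chi_y)$. We claim that $g(y)\le y$ implies $u\le y$.

Start at $q^*$. At the $k$-th visit to $q^*$, let Player B play optimally for $\chi_y$, and then $2^{-k}\zeta$-optimally in $\mathcal G_y$ until the next visit. Let $X_k$ be the payoff when the play is cut at the $(k+1)$-th visit with payoff $y$. Then $X_0=y$ and $\mathbb E X_k\le\mathbb E X_{k-1}+2^{-k}\zeta$. Infinitely many visits lose for Player A, so the real payoff is at most $\liminf X_k$. Fatou's lemma gives $u\le y+\zeta$ for every $\zeta>0$, which proves the claim.

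If $u>0$, choose $y\in[0,u)$ with $y\ge u-\eta$, and then $0<\eta'<\min(\eta,\,g(y)-y)$. If $u=0$, take $y=0$ and $\eta'=\eta$. Take a positional $\eta'$-optimal strategy in $\mathcal G_y$, with value $w$. Complete it at $q^*$ by a GF-strategy that is optimal for $\chi_y$.

This strategy dominates $w$ in the original game. If $u>0$, every column at $q^*$ gives strictly more than $w(q^*)=y$. So in both cases $q^*$ lies in no compatible BSCC on which $w$ is positive. The other compatible BSCCs are those of $\mathcal G_y$. By Theorem 7, the strategy has value at least $w\ge\chi-2\eta$. ∎

### 6.4 Removing tiny gaps

**Lemma 21.** *Let $0<\delta\le1/2$ and $r=1+\delta$. Suppose that $\chi$ carries an $r$-certificate in a game with at most $n$ states. Then there is an $r^3$-certificate $x$, with $\chi-\delta\le x\le\chi$, whose distinct values differ by at least $\theta$, where:*

- *$\theta\ge\delta^{2^{O(n)}}$ in general;*
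- *$\theta\ge(\delta/n)^{O(n)}$ if all game forms satisfy (L), or if all satisfy (G).*

*Proof.* Let $C$ be given by Lemma 11. At an active state $q$ we write $v=\chi-\chi(q)$ and $v'=x-x(q)$.

*Widening the gaps.* Number the slices of $\chi$ as $1,2,\dots$ from the highest value downwards. Put $h_0=\delta$ and $h_i=\delta\kappa_i$, where
$$\kappa_i=\delta^C h_{i-1}/2\ \text{ if all game forms satisfy (L)},\qquad \kappa_i=(h_{i-1}/2)^C\ \text{ otherwise}.$$
Note that $h_i\le h_{i-1}/2$. On slice $i$, set $x=\chi+h_i-h_1$. The slices do not change, and we keep their colorings. Distinct values of $x$ differ by at least $h_n$. This is at least $\delta^{O(n)}$ under (L), and at least $\delta^{2^{O(n)}}$ otherwise.

Let $q$ be an active state in slice $i$. On gains, $v'\ge v+h_{i-1}/2$. On losses,
$$|v'|\le|v|+h_i\le r\max(|v|,\kappa_i).$$
Let $\tilde v$ equal $v'$ on the gains and $v$ elsewhere. Then $\tilde E=(r*\tilde v,c_q)$ is winnable. Its gains are at least $h_{i-1}/2$, and its values are at most 4 in absolute value.

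Hence $\tilde E{\downarrow}\kappa_i$ is $r$-winnable. Under (L) this is Lemma 11(3) after rescaling. Otherwise it is Lemma 11(2) with $s=h_{i-1}/2$. The values of $\tilde E{\downarrow}\kappa_i$ are at most $r^2*v'$, so $(v',c_q)$ is $r^3$-winnable.

*Closing the gaps.* Suppose that all game forms satisfy (G), and put $\lambda=\delta^C/(8n)$. There are at most $n-1$ gaps between consecutive values of $\chi$. So for some $\theta=\lambda^j$ with $0\le j<n$, no gap lies in $(\lambda\theta,\theta]$.

Merge slices across all gaps of size at most $\lambda\theta$. On each resulting cluster, let $x$ be the minimum of $\chi$. Then $0\le\chi-x\le n\lambda\theta$, and distinct values of $x$ differ by at least $\theta$. Color each positive cluster by stacking its old slices from the highest to the lowest. This is sound by Lemma 15.

Let $q$ be active for $x$. Let $T$ be the set of outcomes that lead to higher old slices in its cluster. Outside the cluster, $|v'|\ge\theta$ and $|v-v'|\le\delta\theta/8$, so $v\le r*v'$ there. Define an environment $\tilde E$ as follows. Its values are $r^2*v'$ outside the cluster and $r*v$ on $T$. The other outcomes are neutral, with their stacked colors.

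A GF-strategy that $r$-wins $(v,c_q)$ wins $\tilde E$. Indeed, (W1) holds because the values have only increased. A support that is neutral in $\tilde E$ contains no gain of $v$, and therefore no loss of $v$. So it lies in the old slice of $q$, and (W2) holds too.

Multiply $\tilde E$ by $4/\theta$. The values on $T$ become at most $8n\lambda=\delta^C$, and the other non-zero values become at least 1 in absolute value. By Lemma 11(3), $\tilde E[T\leftarrow0]$ is $r$-winnable. This says that $v'$, with the stacked coloring, is $r^3$-winnable. ∎

*Proof of the upper bounds in Theorem 13.* Put $\delta=\varepsilon/(9n)$ and $r=1+\delta$. By Lemmas 19 and 20, $\chi$ carries an $r$-certificate.

In case 1, Lemma 11(3) gives $r^2$-winning GF-strategies of patience at most $\delta^{-C}$.

In cases 2 and 3, take $x$ and $\theta$ from Lemma 21. Apply Lemma 11(1) to the tilted environments, with $s=\min(\delta,\theta)/8$. It gives $r^4$-winning GF-strategies of patience at most $s^{-C}$, which is the required bound.

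In all three cases, Lemma 18 shows that the resulting positional strategy has value at least $\chi-\delta-8n\delta\ge\chi-\varepsilon$. ∎

**Remark 22.** If $\mu'$ is within a factor $r$ of $\mu$ in every coordinate, then $\mu'\cdot(r*v)\ge\mu\cdot v$. So rounding the probabilities costs only one more factor $r$ in the tilt. Strategies of patience $P$ obtained above can therefore be taken rational, with $O(\log(Pn/\varepsilon))$ bits per probability. This is $O(\log(n/\varepsilon))$ bits in case 1 and $O(n\log(n/\varepsilon))$ bits in case 2.

### 6.5 Lower bounds with one concurrent state

**Lemma 23.** *If $\mathcal F$ fails (V), then for some $\varepsilon>0$, some $\mathcal F$-game with dyadic payoffs has no positional $\varepsilon$-optimal strategy.*

*Proof.* Take $E$, $T$ and $r>1$ such that all $E[T\leftarrow\eta]$ are winnable but $E[T\leftarrow0]$ is not $r^2$-winnable. Round the non-zero values up to dyadic numbers, within a tilt of $r$, and scale them into $[-1,1]$ by a power of two. Now all $E[T\leftarrow\eta]$ are winnable, and $(v,c)=E[T\leftarrow0]$ is not $r$-winnable.

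Give the central state color 0. A non-neutral outcome $o$ stops with payoff $(1+v(o))/2$. A neutral outcome $o$ returns to the central state through a state of color $c(o)$.

The value is at least $1/2$. To see this, let each occurrence of $T$ end a phase. In phase $k$, play a GF-strategy that wins $E[T\leftarrow\eta_k]$. By Theorem 7, it would guarantee $1/2$ if $T$ stopped the game with payoff $(1+\eta_k)/2$. So the payoff $X_k$ obtained by cutting the play after phase $k$, with payoff $1/2$, satisfies $\mathbb E X_k\ge1/2-\sum_j\eta_j$. Infinitely many phases win for Player A, so the real payoff is at least $\limsup X_k$. Finally, $\sum_j\eta_j$ can be made arbitrarily small.

On the other hand, every positional strategy violates (W1) or (W2) for $(r*v,c)$ in some column. Let Player B repeat that column. A violation of (W2) gives payoff 0. A violation of (W1) gives $\mu\cdot v<-(1-1/r)\,\mu\cdot|v|$. The expected payoff is then below $1/2-(1-1/r)m/2$, where $m$ is the least non-zero value of $|v|$. ∎

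Lemmas 20 and 23 prove Theorem 12. With Proposition 5, they also prove case 4 of Theorem 13. The next lemma completes case 2.

**Lemma 24.** *If some $\mathcal F\in\Gamma$ fails (P), then $\mathrm{Pat}_\Gamma(n,\varepsilon_0)\ge2^{\Omega(n)}$ for some $\varepsilon_0>0$.*

*Proof.* There is $r>1$ such that, for each $t\in(0,1)$, some winnable environment $(v(t),c)$ cannot be $r^2$-won with patience at most $1/t$. We may assume $|v(t)|\le1/r$. Only the order and the parity of the colors matter, so there are finitely many colorings to consider. By (S1) and (S2), we may assume that $v$ is semialgebraic and that its signs and $c$ are constant for small $t$.

Each non-zero coordinate of $v(t)$ is equivalent to a monomial. Raise its coefficient slightly to a dyadic number. This gives a vector $w(t)$ of monomials with $v(t)\le w(t)\le r*v(t)$ for small $t$. Let $N$ be a common denominator of the exponents, and put $w=w(2^{-Nk})$ for large $k$. Its coordinates have $O(k)$ binary digits. The environment $(w,c)$ is winnable, but it cannot be $r$-won with patience at most $2^k$.

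Take a central state of color 0 with game form $\mathcal F$. A gain $o$ leads to $\top$ with probability $w(o)$, and a loss $o$ leads to $\bot$ with probability $|w(o)|$. Otherwise the play returns to the central state. A neutral outcome returns through a state of color $c(o)$. This game has $O(k)$ states.

A winner of $(w,c)$ parity dominates the valuation that is $1/2$ at the central state and $(1+w(o))/2$ after outcome $o$, extended to the coins by averaging. So the value is at least $1/2$.

Against a positional strategy of patience at most $2^k$, Player B repeats a column that violates (W1) or (W2) for $(r*w,c)$. Then either Player A loses almost surely, or the game stops and $\bot$ is more than $r^2$ times as likely as $\top$. She gets less than $1/(1+r^2)$, a constant below $1/2$. Proposition 5 finishes the proof. ∎

### 6.6 The doubly exponential lower bound

Assume that we are in case 3. We build a game around a state $z$, the *hub*. For now the hub is stopping, with payoff $y\in[1/4,3/4]$. The *signal* of a state is its value minus $y$.

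A *gate* is a game form of $\Gamma$, with a partition of its outcomes into $X,N,Z$ and a coloring $c$ of $Z$. We place it at a new state of color 0 and connect it as follows:

- outcomes in $X$ lead to previously built states, its *inputs*;
- outcomes in $N$ lead to the hub;
- each outcome $o\in Z$ returns to the gate through a state of color $c(o)$.

For $w:X\to\mathbb R\setminus\{0\}$ and $0<|u|\le\min|w|/8$, let $E(w,u)$ have values $w-u$ on $X$, $-u$ on $N$ and $0$ on $Z$, with coloring $c$. Call $w$ *admissible* if $E(w,u)$ is winnable for one such $u$ and not for another. In that case, let $f(w)$ be the supremum of the $u$ for which it is winnable.

If the input signals form an admissible $w$, then the signal of the gate is $f(w)$. Indeed, we may replace the inputs by stopping states. A positional strategy then guarantees $y+u$ exactly when it wins $E(w,u)$. One direction is Theorem 7, and for the other Player B repeats a column. By Theorem 12, positional strategies approach the value.

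By its definition, $f$ is semialgebraic and positively homogeneous. It is also continuous, because game values are 1-Lipschitz in the payoffs.

We write $\gamma t^{-a}$ for the vector $(\gamma_o t^{-a_o})_{o\in X}$.

**Lemma 25.** *For each sign, there are a gate, a vector $\beta$ with non-zero coordinates, and integers $a_o\ge0$ and $b\ge1$ with the following property. For $\gamma$ near $\beta$ and small $t>0$, the vector $\gamma t^{-a}$ is admissible and*
$$f(\gamma t^{-a})=t^b g(\gamma,t),$$
*where $g$ is analytic near $(\beta,0)$, non-zero, and of the given sign.*

*Proof.* *Positive sign.* Take a game form that fails (L). As in Lemma 24, there are $r>1$ and a semialgebraic family of winnable environments $E_t=(v(t),c)$, with constant signs and all gains at least 1, such that $E_t{\downarrow}t$ is not $r$-winnable.

Let $Z$ be the neutral outcomes, $N$ the losses that tend to 0, and $X$ the remaining outcomes. There is a gain, since otherwise a winning GF-strategy would avoid all losses. So $X\ne\emptyset$. By (S2), each coordinate in $X$ is equivalent to a monomial $\gamma^0_o t^{-a_o}$ with $a_o\ge0$. Choose a small open box $U$ of coefficients slightly above $\gamma^0$. Then, for all $\gamma\in U$ and all small $t$, the vector $w=\gamma t^{-a}$ satisfies
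$$v(t)<w\le r*v(t)\quad\text{on }X.\tag{2}$$

For very small $u>0$, the values of $E(w,u)$ are at least those of $E_t$, so it is winnable. Let $u_t$ be the maximum of $t$ and of the numbers $|v_o(t)|$ for $o\in N$. The values of $E(w,u_t)$ are at most those of the $r$-tilt of $E_t{\downarrow}t$, so it is not winnable. Hence $w$ is admissible, and $0<f(w)\le u_t\to0$.

*Negative sign.* Take a game form that fails (G). There are $r>1$ and a semialgebraic family of winnable $E_t=(v(t),c)$, with constant signs, and a fixed set $N$ of gains of value at most $t$. The set $X$ of other non-neutral outcomes satisfies $|v(t)|\ge1$, and $E_t[N\leftarrow0]$ is not $r^2$-winnable. Again $X\ne\emptyset$, since otherwise a winner of $E_t$ would win $E_t[N\leftarrow0]$. Let $Z$ be the neutral outcomes, and choose $U$ and $w$ as in (2).

The environment $E(w,-t)$ is winnable, since its values are at least those of $E_t$. Suppose that $E(w,-u)$ were winnable for all small $u>0$. For small $u$ we have $w+u\le\sqrt r*w$. By (V), the environment with values $r*w$ on $X$, and with $N$ neutral of top even color, would be winnable. This is impossible, because $r*w\le r^2*v(t)$. Hence $w$ is admissible, and $-t\le f(w)<0$.

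In both cases, apply (S3) to $(\gamma,t)\mapsto f(\gamma t^{-a})$. Replace $t$ by a power of $t$ so that all exponents are integers. Since the function tends to 0, we get $b\ge1$. ∎

**Lemma 26.** *In case 3, $\mathrm{Pat}_\Gamma(n,2^{-n})\ge2^{2^{\Omega(n)}}$.*

*Proof.* By analyticity, there are $K\ge2$, $\xi\in(0,1]$ and a power of two $t_0\le1/2$ such that the following holds for both gates. Whenever $t\le t_0$ and $|\log(\gamma_o/\beta_o)|\le\xi$ for all $o$, the formula of Lemma 25 applies, $1/K\le|g|\le K$, and $\log|g|$ is $K$-Lipschitz in $(\log|\gamma_o|)_o$ for the maximum norm. Fix an integer $L$ larger than every $a_o+b$ of both gates.

Given $k$, put $\varepsilon=\xi K^{-2Lk}/16$, and let the hub payoff $y$ range over $I=[1/2-2\varepsilon,\,1/2+2\varepsilon]$. All inputs and gates that we build will have a signal of constant non-zero sign on $I$. The *size* of such a state is the absolute value of its signal at $y=1/2$. Its *spread* is the largest absolute logarithm of the ratio between its signal at $y\in I$ and its signal at $1/2$.

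The states $\top$ and $\bot$ have size $1/2$ and spread at most $8\varepsilon$. To *attenuate* a state by $\alpha$, we move to it with probability $\alpha$ and to the hub otherwise. This multiplies its size by $\alpha$ and preserves its spread.

*Squaring.* A *$(\theta,t)$-ladder* consists of states $p_j^+$ and $p_j^-$ for $0\le j<L$, with signals of the indicated signs and with sizes within a factor 2 of $\theta t^j$. Attenuating $\top$ and $\bot$ gives a $(1/2,t_0)$-ladder with $O(1)$ states.

Given a $(\theta,t)$-ladder with $t\le t_0$, we add states $p_j^\pm$ for $j=L,\dots,2L-2$ in turn. The state $p_j^\pm$ is a gate of the corresponding sign. Its input $o$ is an attenuation of the state of index $j-b-a_o$ whose sign is that of $\beta_o$. That index lies between $0$ and $j-1$. We choose the attenuations so that, at $y=1/2$, the input signals are within a factor $e^{\xi/2}$ of
$$\theta' t^{j-b}\,\beta t^{-a},$$
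where $\theta'$ is a small enough constant multiple of $\theta$.

As long as the input spreads are at most $\xi/2$, homogeneity and Lemma 25 show that the new signal is $\theta' t^j g(\gamma,t)$, with $\gamma$ in the allowed range for every $y\in I$. So the new size is within a constant factor of $\theta t^j$, and the spread is multiplied by at most $K$. There are only $2(L-1)$ new gates. Hence all attenuations lie between a positive constant and 1, and need only $O(1)$ binary digits.

Now keep the states of even index, and attenuate them by suitable bounded powers of two. We obtain a $(\theta'',t^2)$-ladder with $\theta''\le\theta$. This squaring step adds $O(1)$ states.

Perform $k$ such steps. They use fewer than $2Lk$ gates, so all spreads remain at most $8\varepsilon K^{2Lk}=\xi/2$. Let $p$ be the state $p_1^+$ of the last ladder. Its signal $s(y)$ satisfies
$$0<s(y)\le2\cdot2^{-2^k}\qquad\text{for all }y\in I.\tag{3}$$

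*Closing the game.* Make the hub a non-stopping state that moves to $p$, with an odd color above all other colors. The resulting game has $m=O(k)$ states. The function $s$ is non-increasing on $[0,1]$, vanishes at $y=\chi(z)$, and is positive at $1/2$. Hence $\chi(z)>1/2$.

Take a positional $\varepsilon$-optimal strategy of patience $P$, and put $y=1/2-2\varepsilon$. Let Player B use a deterministic positional best reply for the game in which the hub stops with payoff $y$. Such a reply exists by [11]. Let $\pi_+$ and $\pi_-$ be the probabilities, from $p$, of winning and of losing without visiting the hub.

In the closed game, these two strategies give Player A the payoff $\pi_+/(\pi_++\pi_-)$ from the hub, or 0 if both probabilities vanish. This payoff is at least $y+\varepsilon$, so $\pi_+>0$. There is therefore a simple path from $p$ to $\top$ or to an even BSCC that avoids the hub. Thus $\pi_+\ge(\rho/P)^m$, where $\rho$ is the least positive probability in $\Gamma$. Since the reply is a best reply,
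$$s(y)\ \ge\ \pi_+-y(\pi_++\pi_-)\ \ge\ \varepsilon(\pi_++\pi_-)\ \ge\ \varepsilon(\rho/P)^m .$$

With (3), this gives $P\ge\rho\,(\varepsilon\,2^{2^k-1})^{1/m}=2^{2^{\Omega(k)}}$. Given a large $n$, choose $k=\Omega(n)$ such that $m\le n$ and $\varepsilon\ge2^{1-n}$, and apply Proposition 5. ∎

This completes the proof of Theorem 13.

## 7 The game forms in each case

### 7.1 Deciding the conditions

**Proposition 27.** *Given a finite set $\Gamma$ of game forms with rational probabilities, one can decide which case of Theorem 13 holds.*

*Proof.* Only the order and the parity of the colors matter, so colors up to $2|O|$ suffice. For each coloring, "$\sigma$ $r$-wins $(v,c)$" is a Boolean combination of polynomial inequalities in $\sigma$, $r$ and $v$. Hence each of the four conditions is a first-order sentence over the reals. Such sentences are decidable by Tarski's theorem. ∎

### 7.2 Some examples

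**Example 28.** A game form with deterministic cells is *determined* [4] if, for every set of outcomes, some row avoids that set or some column stays inside it. Such game forms satisfy (P). Indeed, consider the set of losses and odd neutral outcomes. A row that avoids it wins, and a column inside it defeats every GF-strategy.

Game forms whose cells all have the same support also satisfy (P). Mix a winning GF-strategy with the uniform one, using a weight that is small in terms of $r$. The tilt pays for the change, because the outcome of largest absolute value in the support has probability bounded below.

The game form $\begin{pmatrix}\ell&x\\x&z\end{pmatrix}$ fails (V). Let $\ell$ be neutral and odd, and let $v(x)=\eta$ and $v(z)=-1$. Playing the second row with a small positive probability wins. Once $x$ is neutral, (W1) forbids the second row, and the first row violates (W2).

### 7.3 Polynomial size is not a local property

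Take four outcomes $\ell,x,y,z$ and the lotteries
$$m_1=\tfrac{x+2y}3,\qquad m_2=\tfrac{x+y}2,\qquad m_3=\tfrac{2x+y}3.$$
We write $v(m_i)$ for their expected values. Consider the following game form and its transpose:
$$\mathcal H=\begin{pmatrix}\ell&m_3&m_3\\ m_2&\frac{x+z}2&m_3\\ m_1&m_1&m_1\end{pmatrix},\qquad
\mathcal H^{\top}=\begin{pmatrix}\ell&m_2&m_1\\ m_3&\frac{x+z}2&m_1\\ m_3&m_3&m_1\end{pmatrix}.$$

**Proposition 29.** *Both game forms are positionally optimizable, and hence satisfy (V). The game form $\mathcal H$ satisfies (G) but not (L). The game form $\mathcal H^\top$ satisfies (L) but not (G).*

*Proof.* *Positional optimizability.* This property is invariant under transposition, so consider an $\mathcal H$-game. If $x$ and $y$ do not both stop, or if $x$ pays at most as much as $y$, then the last row and the last column are optimal.

Otherwise the expected payoffs satisfy $m_1<m_2<m_3$. There are three cases.

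- If $\ell$ stops, every cell stops with probability at least $1/2$. Locally optimal GF-strategies are then optimal.
- If repeating $\ell$ wins for Player A, then row 1 and column 3 both guarantee $m_3$.
- If repeating $\ell$ loses for her, then column 1 guarantees $m_2$. Player A also guarantees $m_2$, by playing row 2 with a small positive probability and row 1 otherwise.

Condition (V) now follows from Theorem 12.

*$\mathcal H$ fails (L).* Let $(v(x),v(y),v(z),v(\ell))=(3,-2,-M,-\eta)$. For every $M$, this is winnable when $\eta$ is small enough: play row 2 rarely and row 1 otherwise. Now enlarge the loss $\ell$ to a fixed $\kappa$, and tilt by $r=11/10$. The value of $m_1$ remains negative. Column 2 forces row 2 to have probability $O(1/M)$, so column 1 is negative for large $M$.

*$\mathcal H^\top$ fails (G).* Take the values $(-3,2,M,\kappa)$ in the same order. For every $\kappa>0$, playing row 2 rarely and row 1 otherwise wins when $M$ is large. Now make $\ell$ neutral, and tilt by $11/10$. Both $m_2$ and $m_3$ remain negative. Column 1 forces row 1, and column 2 then violates (W1).

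*$\mathcal H$ satisfies (G).* Take $\kappa<\min(1/2,r-1)$. Let $\sigma$ win $E$ as in (G), and put $E_0=E[T\leftarrow0]$. Column 3 always has support $\{x,y\}$. So if $x$ and $y$ are both neutral in $E_0$, their largest color is even. Hence row 3 wins $E_0$ whenever $m_1$ has non-negative value in $E_0$.

Otherwise one of $x,y$ has value at most $-1$. By column 3, the other has value at least $1/2$, so it is not in $T$. Then $v(m_1)<0\le v(m_3)$, and $x$ is a gain of value at least 1. If $\ell\in T$, row 1 wins $E_0$. If not, then $T\subseteq\{z\}$. In every cell, $x$ is at least as likely as $z$. So the tilt on $x$ pays for erasing $z$, and $\sigma$ $r$-wins $E_0$.

*$\mathcal H^\top$ satisfies (L).* Let $\sigma$ win $E$, with all gains at least 1. If a single row wins, we argue as in Lemma 10. Column 3 gives $v(m_1)\ge0$. If also $v(m_3)\ge0$, then row 3 wins.

Otherwise $v(y)\ge1$ and $v(x)<-1/2$, and column 1 forces $v(\ell)\ge0$. For $\kappa\le(1-1/r)/2$, the only loss that can be enlarged is $z$. The tilt on $x$ pays for it, so $\sigma$ $r$-wins $E{\downarrow}\kappa$. ∎

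**Corollary 30.** *Consider parity games with $n$ states, built from the basic game forms together with $\mathcal H$, $\mathcal H^\top$, or both. In all of them, both players have positional optimal strategies.*

1. *If only one of $\mathcal H$ and $\mathcal H^\top$ is used, both players have positional $\varepsilon$-optimal strategies with $O(n\log(n/\varepsilon))$ bits per probability.*
2. *If both may be used, there are games in which every $2^{-n}$-optimal strategy of Player A has patience at least $2^{2^{\Omega(n)}}$.*

*Proof.* Positional optimal strategies exist by [8, Theorem 1]. By Proposition 29 and Lemma 10, each game form alone is in case 2 of Theorem 13, and together they are in case 3. Remark 22 gives the bit size. Exchanging the players exchanges $\mathcal H$ and $\mathcal H^\top$, so item 1 holds for Player B as well. ∎

Thus there is no property of single game forms such that $\Gamma$ admits $\varepsilon$-optimal strategies of bit size polynomial in $n$ and $\log(1/\varepsilon)$ exactly when all its members have that property.

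## References

[1] A. Asadi, K. Chatterjee. The computational complexity of concurrent stochastic games: exact value and approximation. arXiv:2611.30447, 2026.

[2] A. Asadi, K. Chatterjee, R. Ibsen-Jensen, P. Totzke. Approximating the values of concurrent stochastic games in polynomial time. arXiv:2612.28612, 2026.

[3] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[4] B. Bordais, P. Bouyer, S. Le Roux. From local to global determinacy in concurrent graph games. FSTTCS 2021.

[5] B. Bordais, P. Bouyer, S. Le Roux. Optimal strategies in concurrent reachability games. CSL 2022.

[6] B. Bordais, P. Bouyer, S. Le Roux. Playing (almost-)optimally in concurrent Büchi and co-Büchi games. FSTTCS 2022. Numbering as in arXiv:2203.06966.

[7] B. Bordais, P. Bouyer, S. Le Roux. Sub-game optimal strategies in concurrent games with prefix-independent objectives. arXiv:2301.10697, 2023.

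[8] B. Bordais, P. Bouyer, S. Le Roux. From local to global optimality in concurrent parity games. arXiv:2311.14373, 2023.

[9] K. Chatterjee. Qualitative concurrent parity games: bounded rationality. CONCUR 2014.

[10] K. Chatterjee, K. A. Hansen, R. Ibsen-Jensen. Strategy complexity of concurrent stochastic games with safety and reachability objectives. arXiv:1506.02434, 2015.

[11] K. Chatterjee, M. Jurdziński, T. A. Henzinger. Quantitative stochastic parity games. SODA 2004.

[12] L. de Alfaro, T. A. Henzinger. Concurrent omega-regular games. LICS 2000.

[13] L. de Alfaro, R. Majumdar. Quantitative solution of omega-regular games. *J. Comput. Syst. Sci.* 68, 2004.

[14] H. Everett. Recursive games. In *Contributions to the Theory of Games III*, 1957.

[15] S. K. S. Frederiksen, P. B. Miltersen. Approximating the value of a concurrent reachability game in the polynomial time hierarchy. ISAAC 2013.

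[16] K. A. Hansen, M. Koucký, P. B. Miltersen. Winning concurrent reachability games requires doubly-exponential patience. LICS 2009.

[17] D. A. Martin. The determinacy of Blackwell games. *J. Symbolic Logic* 63, 1998.

[18] W. Pawłucki. Le théorème de Puiseux pour une application sous-analytique. *Bull. Polish Acad. Sci. Math.* 32, 1984.

[19] E. Solan. Continuity of the value of competitive Markov decision processes. *J. Theoret. Probab.* 16, 2003.

[20] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

## Appendix A. Proof of Proposition 5

Fix $r>1$, and let $n$ be the number of states. At each state, choose finitely many GF-strategies of patience at most $P$, called representatives. Choose them so that every GF-strategy of patience at most $P$ is within a factor $r$ of some representative in every coordinate.

Consider the finite turn-based game in which Player A announces a representative and Player B then picks a column. Intermediate states have color 0. Let $x$ be its value. By [11], both players have deterministic positional optimal strategies. That of Player A is a positional strategy of the original game, with patience at most $P$ and value at least $x$.

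It remains to compare $x$ with $w$. Against the given strategy, let Player B answer each GF-strategy with his optimal reply to its representative. Put $d=1-x$. By Remark 22, the distribution $\mu$ of each step from a state $q$ satisfies $\mu\cdot(r*(d-d(q)))\ge0$. Let $\varphi$ be built from $d$ as in Lemma 18. By (1), $\varphi\circ d$ is a bounded submartingale.

Positive transition probabilities are bounded below. So in almost every infinite play, the recurring pairs of a state and a representative form an end component of the turn-based game under Player B's optimal strategy. If this end component is even, Player A can win almost surely inside it, so $d=0$ there.

Hence, almost surely, the limit of $\varphi\circ d$ is at most 1 minus the payoff. This gives $1-w\ge r^{-2n}(1-x)$, and so $x\ge w-(1-r^{-2n})$. Take $r$ close enough to 1. ∎

## Appendix B. Proof of Lemma 11

We first fix $s$ and show that each item holds with some $\kappa>0$ in place of $s^C$. For item 3 this is the definition.

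Suppose that item 1 or item 2 fails for $\kappa=1/j$, for every $j\ge2$, and take counterexamples $(v_j,c_j)$. By passing to a subsequence, we may assume that the signs and the coloring are constant and that $v_j$ converges. The gains have non-zero limits. In item 1, so do the losses.

Choose $j_0$ so large that $v_{j_0}\le(1+s)*v_j$ for all $j\ge j_0$, on every coordinate with a non-zero limit. Let $\sigma$ win the environment of index $j_0$.

In item 1, $\sigma$ $(1+s)$-wins every later environment. Its patience is fixed, which is a contradiction for large $j$.

In item 2, take $j$ large. The operation ${\downarrow}(1/j)$ changes only losses that tend to 0. Even after this change, they are smaller in absolute value than in $v_{j_0}$. So $\sigma$ $(1+s)$-wins the rounded environment, which is again a contradiction.

For each item, the set of pairs $(s,\kappa)\in(0,1/2]\times(0,1)$ that work is semialgebraic, by (S1). It is closed under increasing $s$ and under decreasing $\kappa$. So the supremum of the valid $\kappa$ is a positive, non-decreasing, semialgebraic function of $s$. By (S2), it exceeds $s^C$ on $(0,1/2]$ for some $C\ge1$. Since $\Gamma$ is finite, one $C$ works for all its members. ∎

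## Appendix C. Proof of Lemma 16

We use induction on $|D|$, the empty case being trivial. Draw an edge from $q\in D$ to each element of each set $S(q,b)\subseteq D$. Let $D_0$ be a bottom strongly connected component of this graph.

Suppose that $D_0\ne D$. Color $D_0$ and $D\setminus D_0$ by induction, and stack them in this order. The result is sound by Lemma 15. Consider a set $S(q,b)\subseteq D$. If $q\in D_0$, it lies in $D_0$. Otherwise it either meets $D_0$ or lies in $D\setminus D_0$. In each case it is good for $q$.

Suppose now that $D_0=D$. If $D$ is a single state $q$ without edges, put $c_q(q)=1$. There are then no good loops.

Otherwise every state $q\in D$ has a column with $S(q,b)\subseteq D$. Let $q_0$ have the largest real color in $D$. At each other state, let Player B choose such a column that has a successor closer to $q_0$. At $q_0$, let him choose any such column. This yields a compatible BSCC inside $D$ that contains $q_0$, so the color of $q_0$ is even.

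Color $D\setminus\{q_0\}$ by induction. Extend each $c_q$ by giving $q_0$ an even virtual color above all the others, and put $c_{q_0}\equiv0$. Every set $S(q,b)\subseteq D$ is then good for $q$. A good loop that contains $q_0$ has an even largest real color. A good loop that avoids $q_0$ has one by induction. ∎
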